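# OPTIMAL EXPONENTS IN THE GAUSSIAN APPROXIMATION OF QUANTILE PROCESSES UNDER ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

We approximate the quantile process of a stationary sequence, uniformly and almost surely, by copies of its Gaussian limit. The marginal density is bounded away from zero on its support and has a bounded derivative, and the absolute regularity coefficients are $O(n^{-q})$, $q>1$. The error can be made $O(n^{-1/4+1/(4q)}\log n)$. If the pairs of observations have uniformly bounded densities and, when $q>3$, the long-run variance is nondegenerate, it can be made $O(n^{-1/2+1/(q+1)}\log^7n)$. Under geometric mixing the same two conditions give $O(n^{-1/2}\log^7n)$, which is the Csörgő–Révész rate for independent data up to logarithms. Examples show that the powers of $n$ are optimal and that neither condition can be dropped.

KEY WORDS: absolute regularity, quantile process, strong approximation, Bahadur–Kiefer representation, prediction interval.

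## 1. INTRODUCTION

This paper determines how closely the quantile process of an absolutely regular sequence can be coupled with its Gaussian limit. For independent observations there are two routes to such a coupling. The first replaces the quantile process by the empirical process. By Bahadur (1966) and Kiefer (1970), this replacement alone costs about $n^{-1/4}$. The second, due to Csörgő and Révész (1978), writes uniform order statistics as ratios of sums of exponential variables and reaches $n^{-1/2}\log n$. That representation is lost under dependence.

To our knowledge, earlier work on mixing sequences follows the first route. Babu and Singh (1978) bounded the deviation between the two processes; see Wu (2005), Kulik (2007) and Wendler (2011) for later bounds. Fotopoulos, Cho and Ahn (1992), our starting point, stated a Gaussian approximation with error $o(1)$ when $\beta(n)=O(n^{-q})$, $q>8$. Fotopoulos and Ahn (1994) and Yu (1996) obtained a negative power of $\log n$ under strong mixing. Dedecker, Merlevède and Rio (2013, 2014) found polynomial rates for the empirical process. Their rate is $n^{-1/2+1/(q+1)}$ up to logarithms for $1<q\le2$, and so $n^{-1/6}$ at best. Inverting their result gives the exponent of our Theorem 1 for $q\le3$. No improvement for the empirical process, however, can carry this route past $n^{-1/4}$.

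Our main result, Theorem 2, passes this barrier for $q>3$ under two conditions on the bivariate distributions. Its key step replaces the exponential representation. If $G$ is the Gaussian limit, we show that the inverse function of a smoothed version of $t+n^{-1/2}G(t)$ is very close to $t-n^{-1/2}B(t)$, where $B$ is a *different* copy of $G$.

We now fix the notation. Let $\{X_i;\,i\in\mathbf Z\}$ be strictly stationary with continuous distribution function $F$. The probability space is assumed to carry a uniform variable independent of the sequence. Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$, and put
$$V_n(t)=n^{1/2}\big(F_n^{-1}(t)-F^{-1}(t)\big),\qquad 0<t<1,$$
with left continuous inverses. For $U_i=F(X_i)$, let $E_n$ and $Q_n$ be the empirical distribution and quantile functions, and put $\alpha_n(t)=n^{1/2}(E_n(t)-t)$ and $u_n(t)=n^{1/2}(Q_n(t)-t)$. We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the Euclidean or $L^2[0,1]$ norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letter $c$ stands for positive constants that do not depend on $n$ and may change from line to line.

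## 2. STATEMENT OF RESULTS

With $\mathcal F_j^k=\sigma(X_i;\,j\le i\le k)$, the coefficients of absolute regularity are
$$\beta(n)=E\sup_{A\in\mathcal F_n^\infty}\big|P(A\mid\mathcal F_{-\infty}^0)-P(A)\big|.$$
The following conditions will be used.

$M_q$: $\beta(n)=O(n^{-q})$ if $1<q<\infty$. For $q=\infty$, $\beta(n)$ decays geometrically, and we read $1/(q+1)$ as $0$.

$F_1$: $F$ is twice differentiable on $\{x:0<F(x)<1\}$, with density $f$.

$F_2$: $f$ is bounded away from zero on this interval.

$F_3$: $f'$ is bounded on this interval.

$C_1$: The pairs $(U_0,U_k)$, $k\ge1$, have densities with a common bound.

$C_2$: $\liminf_n n^{-1}\operatorname{Var}\sum_{i\le n}\phi(U_i)>0$ for every nonconstant $\phi\in L^2[0,1]$.

A *$\Gamma$-bridge* is a continuous centered Gaussian process on $[0,1]$ with covariance
$$\Gamma(s,t)=\sum_{k\in\mathbf Z}\operatorname{Cov}\big(1\{U_0\le s\},1\{U_k\le t\}\big).$$
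For a sequence of $\Gamma$-bridges $B_n$, put
$$D_n=\sup_{0<t<1}\big|f(F^{-1}(t))V_n(t)+B_n(t)\big|.$$
As in Fotopoulos, Cho and Ahn (1992), the joint law of $B_1,B_2,\dots$ is not prescribed. Their Theorem 2 asserts that $D_n\to0$ can be achieved under $F_1$–$F_3$ when $q>8$. Our first result adds no assumption to theirs.

**THEOREM 1.** *Assume $F_1$–$F_3$ and $M_q$ with $1<q<\infty$. There are $\Gamma$-bridges $B_n$ such that*
$$D_n=O\big(n^{-1/4+1/(4q)}\log n\big)\quad a.s.$$

The main result is the following.

**THEOREM 2.** *Assume $F_1$–$F_3$, $C_1$ and $M_q$ with $1<q\le\infty$. If $q>3$, assume also $C_2$. There are $\Gamma$-bridges $B_n$ such that*
$$D_n=O\big(n^{-1/2+1/(q+1)}\log^7n\big)\quad a.s.\tag{2.1}$$

The lower bounds below hold for every possible coupling.

**THEOREM 3.** *Let $1<q<\infty$. In each of the following cases there is a stationary sequence with uniform marginals and the stated properties, the lower bound holding for all $\Gamma$-bridges $B_n$.*

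*i) $M_q$ and $C_2$ hold, and $\liminf_nP(D_n\ge cn^{-1/4+1/(4q)})>0$. The same lower bound holds for $\|u_n+\alpha_n\|$.*

*ii) $M_q$, $C_1$ and $C_2$ hold, and $\limsup_n n^{1/2-1/(q+1)}D_n=\infty$ a.s.*

*iii) The sequence is $1$-dependent, $C_1$ holds, and $\liminf_nP(D_n\ge cn^{-1/4})>0$.*

Thus both exponents are optimal, $C_1$ cannot be dropped from Theorem 2, and neither can $C_2$ when $q>3$. The exponent for $q=\infty$ is also optimal. Indeed, some spacing of $U_1,\dots,U_n$ in $[0,1]$ is at least $1/(n+1)$, so $\|u_n+B_n\|\ge cn^{-1/2}$. We do not claim that the logarithmic powers are optimal.

Theorem 1 of Fotopoulos, Cho and Ahn (1992) states, for uniform marginals, that
$$\|u_n+\alpha_n\|=O\big(n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}\big)\quad a.s.\tag{2.2}$$
when $q>8$; we use the normalization of their Lemma 4. Part i) shows that (2.2) needs a further hypothesis. We shall see that it holds under $C_1$ and $C_2$ for every $q>3$.

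## 3. APPLICATIONS IN PREDICTION

Condition $F_2$ forces bounded support. Prediction intervals built from central quantiles need only a local form of Theorem 2.

**COROLLARY.** *Let $0<t_0<t_1<t_2<t_3<1$ and assume $M_q$, $1<q\le\infty$. Suppose that $F_1$–$F_3$ hold on a neighborhood of $[F^{-1}(t_0),F^{-1}(t_3)]$ and that $C_1$ holds on $[t_0,t_3]^2$. If $q>3$, suppose that $C_2$ holds for functions constant on $[0,t_0)$ and on $(t_3,1]$. Then (2.1) holds with the supremum restricted to $[t_1,t_2]$.*

PROOF. Whenever $U_i$ falls in one of the two outer intervals, replace it by an independent uniform point of that interval. The new sequence $\tilde U_i$ has uniform marginals and satisfies $M_q$ and $C_1$. If $\bar\phi$ is obtained by averaging $\phi$ over each outer interval, then
$$\operatorname{Var}\sum_{i\le n}\phi(\tilde U_i)=\operatorname{Var}\sum_{i\le n}\bar\phi(U_i)+n|\phi-\bar\phi|^2.$$
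So $C_2$ holds when it is needed. Neither $E_n$ nor $\Gamma$ has changed on $[t_0,t_3]$, and hence $Q_n$ is eventually unchanged on $[t_1,t_2]$. Apply Theorem 2 to $\tilde U_i$, extend the bridges from $[t_0,t_3]$ to $\Gamma$-bridges, and use Taylor's formula for $F^{-1}$. ∎

The corollary applies with $q=\infty$ to every causal invertible ARMA process with Gaussian or Cauchy innovations. This includes the models simulated by Fotopoulos, Cho and Ahn. Geometric absolute regularity is due to Pham and Tran (1985). The conditional density of $X_k$ given $X_0$ is bounded by the maximum of the innovation density, which gives the local form of $C_1$.

To check $C_2$, let $\phi$ be centered and constant on the outer intervals. The autocovariances $\gamma_m$ of $\phi(U_i)=\phi(\tilde U_i)$ decay geometrically, by (4.3) below. Suppose that $\sum_m\gamma_m=0$, and put $a_k=(1-|k|/l)_+$. Then
$$\operatorname{Var}\sum_ka_k\phi(U_k)=-\tfrac12\sum_m\gamma_m\sum_k(a_{k+m}-a_k)^2=O(1/l).$$
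Hence $\phi(U_0)$ is a function of $(X_k)_{k\ne0}$. Adding $x$ to $X_0$ alone shifts the innovations by a square summable sequence, and by Kakutani's theorem this gives an equivalent law. Therefore $\phi(F(X_0+x))=\phi(F(X_0))$ a.s. for each $x$, so $\phi=0$.

Now consider the model-free intervals $[F_n^{-1}(\delta),F_n^{-1}(\delta+\gamma)]$ of Cho and Miller (1987). For these ARMA models, their probability content under $F$ is
$$\gamma-n^{-1/2}\big(B_n(\delta+\gamma)-B_n(\delta)\big)+O(n^{-1}\log^7n)\quad a.s.$$
This is uniform over $\delta\in[t_1,t_2-\gamma]$, so $\delta$ may be chosen from the data within that range.

## 4. PROOFS

The argument has four stages.

i) We couple $\alpha_n$ with a $\Gamma$-bridge $G_n$ (Lemmas 1–4). This stage is auxiliary, but we need a faster rate than those quoted above. It uses the flow of Otto and Villani (2000) and Hermite expansions of the score in the manner of Bonis (2020) and Fang and Koike (2023).

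ii) We invert $t+n^{-1/2}G_n(t)$ one dyadic frequency band at a time, restoring the Gaussian law exactly after each step (Lemmas 5–7).

iii) We deduce Theorems 1 and 2.

iv) We construct the examples of Theorem 3.

Throughout, $n$ is large and
$$\epsilon=n^{-1/2},\qquad p=\log n,\qquad L=\lceil c_0n^{1/(q+1)}p\rceil,\qquad g_t=1_{[0,t]}-t.$$
We take $c_0=1$ for finite $q$. For $q=\infty$ we take $c_0$ so large that $\sum_{k\ge L}\beta(k)^{1/2}\le n^{-2}$. In both cases
$$nL^{-1}\sum_{k\ge1}\beta(kL)\le cp^{-2}.\tag{4.1}$$

We use two standard tools. The first is the lemma of Berbee (1979). A random vector whose absolute regularity coefficient with another random element is $b$ has a copy that is independent of that element and differs from the vector with probability $b$. The copy is a function of the two and of a new uniform variable. By iteration, vectors each having coefficient at most $b$ with their predecessors can be replaced by independent ones, each being changed with probability at most $b$.

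The second follows from a union bound on a grid of polynomial size and Dudley's inequality.

**(G)** Let $Z$ be a continuous centered Gaussian field on $[0,1]$ or $[0,1]^2$ with $\|Z_s-Z_t\|_2\le n^3|s-t|^\nu$ for a fixed $\nu>0$. With probability at least $1-n^{-3}$, we have $|Z_t|\le c\sqrt p\,(\|Z_t\|_2+n^{-1})$ for all $t$.

The indicator of an interval of length $h$ has lag $k$ covariance at most $\min(h,\beta(k))$ in absolute value. Under $C_1$ the bound is $\min(ch^2,\beta(k))$ for $k\ge1$. Summing over $k$ and applying (G), we find that any $\Gamma$-bridges $G_n$ satisfy, a.s. for large $n$,
$$|G_n(s)-G_n(t)|\le c\sqrt p\,(|s-t|^\mu+n^{-1})\quad\text{for all }s,t.\tag{4.2}$$
Here $\mu=(q-1)/(2q)$ for finite $q$. Under $C_1$ we may take $\mu=\min(1/2,1-1/q)$ for all $q\le\infty$.

Suppose for the moment that $q>2$ and $C_1$ holds. Let $K_k$, $k\neq0$, be the integral operator whose kernel is the density of $(U_0,U_k)$ minus one. This kernel is bounded and has $L^1$ norm at most $2\beta(|k|)$, so
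$$\|K_k\|_{HS}\le c\beta(|k|)^{1/2}.\tag{4.3}$$
Thus $K=\sum_{k\ne0}K_k$ is a self-adjoint Hilbert–Schmidt operator on the space $L^2_0$ of centered functions, and $\Gamma(s,t)=\langle g_s,(I+K)g_t\rangle$. Under $C_2$ we have
$$c^{-1}I\le I+K\le cI,\qquad |K(g_s-g_t)|\le cL(|s-t|+\epsilon).\tag{4.4}$$
The first assertion follows from the compactness of $K$. For the second, put $h=|s-t|$. The function $K_k(g_s-g_t)$ is bounded by $ch$ and has $L^1$ norm at most $2\beta(|k|)$. Hence
$$|K(g_s-g_t)|\le chL+c\sqrt h\sum_{k>L}\beta(k)^{1/2},$$
and the last sum is at most $cL\sqrt\epsilon$.

We begin the first stage with a transport inequality.

**LEMMA 1.** *Let $X=S+N$, where $S$ is a bounded random vector and $N$ is an independent standard normal vector. There is a function $Z$ of $X$ with law $\mathcal N(0,2I)$ such that, for all convex $\Phi\ge0$,*
$$E\Phi(X-Z)\le E\Phi\big(E[S-N\mid X]\big).$$

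PROOF. Let $N'$ be another independent standard normal vector and put $X_t=tX+\sqrt{2(1-t^2)}\,N'$. For $t<1$, the Gaussian vector
$$\dot X_t-(S-N)=2N-2tN'/\sqrt{2(1-t^2)}$$
is uncorrelated with $X_t-tS$, and so is independent of $X_t$. The laws of $X_t$ therefore solve the continuity equation with velocity
$$v_t(x)=E[S-N\mid X_t=x]=m_t(x)-\frac{t\,(x-tm_t(x))}{2-t^2},$$
where $m_t(x)=E[S\mid X_t=x]$. As $S$ is bounded, $m_t$ is bounded and Lipschitz uniformly in $t\in[0,1]$. So the flow of $v_t$ transports these laws.

Run the flow backwards from $X$ at time $1$, and let $Z$ be its value at time $0$. Jensen's inequality gives $E\Phi(X-Z)\le\int_0^1E\Phi(v_t(X_t))\,dt$. Since $v_t(X_t)$ is a conditional expectation of $E[S-N\mid X]$, a second use of Jensen's inequality ends the proof. ∎

The next two lemmas share a setting. Let $Y_k$ be strictly stationary centered random vectors, of any finite dimension, with $|Y_k|\le1$ and partial sums $S_k$. Let $b$ be the absolute regularity coefficient between $(Y_k)_{k\le0}$ and $(Y_k)_{k\ge2}$. Suppose that $1\le r\le n$ and that a matrix $\Sigma\ge0$ satisfies
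$$\operatorname{Cov}Y_0\le\Lambda(\Sigma+r^{-1}I),\qquad\Big\|\sum_{|k|\le1}EY_0Y_k^T-\Sigma\Big\|_{op}\le\Lambda/r.\tag{4.5}$$
The constants in these two lemmas depend only on $\Lambda$.

Let $\mathcal A$ be a set of at most $2n$ vectors in the unit ball, and put $\|x\|_{\mathcal A}=\max_{a\in\mathcal A}|\langle a,x\rangle|$. Define $\mathcal W_x(X,X')$ as the minimum of $E(\|X-X'\|_{\mathcal A}-x)_+$ over all couplings. Gluing couplings gives
$$\mathcal W_{x+y}(X,X'')\le\mathcal W_x(X,X')+\mathcal W_y(X',X'').$$
The inequality $(z-x)_+\le z^p/x^{p-1}$ shows that
$$\max_{a\in\mathcal A}\|\langle a,X\rangle\|_p\le c_1p\quad\text{implies}\quad E(\|X\|_{\mathcal A}-e^7c_1p)_+\le cn^{-5}.\tag{4.6}$$
We write $N_s$ for an $\mathcal N(0,s\Sigma)$ vector independent of the $Y_k$.

**LEMMA 2.** *For $s\le r$, we have $\mathcal W_{cp^2}(S_s+N_s,N_{2s})\le cp(sb+n^{-5})$.*

PROOF. Let $H_0$ be the spectral subspace of $s\Sigma$ for $[0,p]$, and let $H_j$, $j\ge1$, be that for $(2^{j-1}p,2^jp]$. Let $\Pi_j$ project on $H_j$. At most $cp$ of these spaces are nontrivial.

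We have $\operatorname{Var}\langle a,\Pi_0Y_k\rangle\le cp/s$. Apply Berbee's lemma to the odd and to the even terms, and then use Bernstein's inequality and (4.6). This gives
$$E(\|\Pi_0S_s\|_{\mathcal A}-cp)_+\le c(sb+n^{-5}).$$
The Gaussian $H_0$ components obey the same bound, so all $H_0$ components may be discarded.

We now replace the components of $S_s+N_s$ in $H_1,H_2,\dots$, in this order, by independent Gaussian ones. Fix $j\ge1$. Let $W$ equal $(s\Sigma)^{-1/2}$ on $\bigoplus_{i\ge j}H_i$ and zero on its complement. Put
$$y_k=WY_k,\quad S=WS_s,\quad N=WN_s,\quad X=S+N,\quad\theta=(2^{j-1}p)^{-1/2}.$$
Then $|y_k|\le\theta$, $\theta^2p\le1$ and $\operatorname{Cov}y_k\le cI/s$. The relevant test vectors are $v=(s\Sigma)^{1/2}\Pi_ja$, $a\in\mathcal A$, and they satisfy $|v|\theta\le\sqrt2$.

Apply Lemma 1 to $\Pi_jX$, conditionally on $(\Pi_iX)_{i>j}$. The resulting Gaussian vector is independent of these later components. Summing over $j$, we see that it suffices to prove
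$$E\Big(\max_v\big|\langle v,E[S-N\mid X]\rangle\big|-cp\Big)_+\le c(sb+n^{-5}).\tag{4.7}$$

Let $z_k$ be the sum of the $y_i$ with $|i-k|\le1$ and $1\le i\le s$. Put
$$e_k=\exp\big(-\langle z_k,N\rangle-|z_k|^2/2\big),\qquad\eta_k=E\big[y_k\mid Y_i,\ |i-k|\ge2\big].$$
For bounded $g$, a shift of $N$ gives
$$Ey_ke_kg(X)=Ey_kg(X-z_k)=E\eta_kg(X-z_k)=E\eta_ke_kg(X).$$
Write $E_Y$ for expectation with $N$ fixed. It follows that $E[S-N\mid X]=E[\rho_1+\rho_2+\rho_3\mid X]$, where
$$\rho_1=\sum_k\eta_ke_k,\qquad\rho_2=\sum_k\big\{y_k(1-e_k)-E_Yy_k(1-e_k)\big\},\qquad\rho_3=\sum_kE_Yy_k(1-e_k)-N.$$

*The term $\rho_1$.* The joint law of $(Y_i)_{i\le k-2}$, $Y_k$ and $(Y_i)_{i\ge k+2}$ is within total variation distance $2b$ of the product of the three laws. Hence $E|\eta_k|\le4\theta b$. Since $e_k$ has mean one given the $Y_i$, we get $E\max_v|\langle v,\rho_1\rangle|\le csb$.

*The term $\rho_2$.* Split the indices into residue classes modulo $4$. Within each class, make the triples $(Y_{k-1},Y_k,Y_{k+1})$ independent by Berbee's lemma, independently of $N$. The expected change in $\max_v|\langle v,\rho_2\rangle|$ is at most $csb$.

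Now use symmetrization and Khintchine's inequality, given $N$. The $L^p$ norm of the contribution of one class to $\langle v,\rho_2\rangle$ is at most
$$c\sqrt p\;\Big\|\max_k|1-e_k|\Big\|_{2p}\,\Big\|\sum_k\langle v,y_k\rangle^2\Big\|_p^{1/2}.$$
The first norm is at most $cs^{1/(2p)}\theta\sqrt p$, because $|1-e^x|\le|x|e^{|x|}$ and $\theta^2p\le1$. By Bernstein's inequality, $\|\sum_k\langle v,y_k\rangle^2\|_p\le c|v|^2(1+p\theta^2)$. The product is therefore at most $c|v|\theta p\le cp$.

*The term $\rho_3$.* Expand $\langle v,\rho_3\rangle$ in Hermite polynomials of $N$. There is no constant term. By (4.5), $\|\sum_kEy_kz_k^T-I\|_{op}\le c\theta^2$ on the range of $W$, so the linear term has $L^2$ norm at most $c|v|\theta^2$. The term of degree $m\ge2$ has $L^2$ norm
$$(m!)^{-1/2}\Big|\sum_kE\langle v,y_k\rangle z_k^{\otimes m}\Big|.$$
For a tensor $M$ of Euclidean norm one,
$$E\langle M,z_k^{\otimes m}\rangle^2\le(3\theta)^{2m-2}\|\operatorname{Cov}z_k\|_{op}\le c(3\theta)^{2m-2}/s.$$
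By Cauchy–Schwarz, the term of degree $m$ thus has $L^2$ norm at most $c|v|(3\theta)^{m-1}/\sqrt{m!}$. By hypercontractivity, its $L^p$ norm is at most $p^{m/2}$ times as large. Summing over $m$ gives $\|\langle v,\rho_3\rangle\|_p\le c|v|\theta p\le cp$.

These three estimates, (4.6) and Jensen's inequality prove (4.7). ∎

**LEMMA 3.** *There are vectors $Z_k\sim\mathcal N(0,k\Sigma)$, $k\le r$, such that*
$$P\Big(\max_{k\le r}\|S_k-Z_k\|_{\mathcal A}>cp^4\Big)\le c(rb+n^{-1}).$$

PROOF. Let $2s\le r$. Berbee's lemma, applied to $Y_{s+2}+\dots+Y_{2s+1}$, gives $\mathcal W_2(S_{2s},S_s+S_s^*)\le2sb$, where $S_s^*$ is an independent copy of $S_s$. Replace $S_s^*$ by $N_s$ and then use Lemma 2. We obtain
$$\mathcal W_{x+cp^2}(S_{2s},N_{2s})\le\mathcal W_x(S_s,N_s)+cp(sb+n^{-5}).$$
Starting from (4.6) for $s=1$, induction gives $\mathcal W_{cp^3}(S_s,N_s)\le cp(sb+pn^{-5})$ for all powers of two $s\le r$. By Markov's inequality there is a coupling with
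$$P(\|S_{s-1}-N_s\|_{\mathcal A}>cp^3)\le c(sbp^{-2}+n^{-5}).\tag{4.8}$$

For each dyadic block $A=(is,(i+1)s]\subset(0,r]$, take the sum of the $Y_k$ over $A$ with its first term removed. Replace it by a Berbee copy independent of $(Y_k)_{k\le is}$, and couple that copy with a Gaussian vector $Z_A$ as in (4.8). Use new auxiliary variables for each block.

Then $Z_A$ depends only on $(Y_k)_{k\le(i+1)s}$ and its own auxiliary variables, and it is independent of $(Y_k)_{k\le is}$. So the $Z_A$ of disjoint blocks are independent. Summed over all blocks, the failure probabilities are at most $c(rb+n^{-1})$. Let $Z_k$ be the sum of the $Z_A$ over the at most $cp$ blocks in the binary decomposition of $(0,k]$. ∎

**LEMMA 4.** *Assume $M_q$. There are $\Gamma$-bridges $G_n$ with $\|\alpha_n-G_n\|=O(\epsilon\Delta p^6)$ a.s. in each of the following cases:*

*a) $2<q\le\infty$, $C_1$ and $C_2$ hold, and $\Delta=L$;*

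*b) $1<q<\infty$ and $\Delta=\max(L,\lceil n^{1/4}\rceil)$.*

PROOF. Let $n=2^m$. For each dyadic interval $A\subset[0,1]$ of length at least $2/n$, let $h_A$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Put $y(u)=m^{-1/2}(h_A(u))_A$, so that $|y(u)|=1$. For $t$ a multiple of $1/n$, the Haar expansion of $g_t$ has at most one term on each level, with coefficient at most $1/2$. Thus $g_t=m\langle a_t,y\rangle$ a.e., with $|a_t|\le1$. Let $\mathcal A$ consist of these $a_t$, and put
$$T_k=\sum_{i=1}^ky(U_i),\qquad\Sigma_0=\sum_{k\in\mathbf Z}Ey(U_0)y(U_k)^T.$$
For $k\ne0$, the operator norm and the absolute value of the trace of the $k$th term are at most $2\beta(|k|)$.

It suffices to find $Z_k\sim\mathcal N(0,k\Sigma_0)$ with
$$P\Big(\max_{k\le n}\|T_k-Z_k\|_{\mathcal A}>c\Delta p^5\Big)\le cp^{-2}.\tag{4.9}$$
Indeed, for $n/2<k\le n$ we extend the grid values $mk^{-1/2}\langle a_t,Z_k\rangle$ to a $\Gamma$-bridge $G_k$. The bounds (4.9) are summable in $m$. Points between grid points are handled by (4.2) and the monotonicity of $E_k$.

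a) Let $Y_k$ be $L^{-1}$ times the sum of the $y(U_i)$ over the $k$th block of length $L$. Take $r=\lfloor n/L\rfloor$ and $\Sigma=\Sigma_0/L$. The first condition in (4.5) follows from (4.3) and (4.4). The second follows from (4.1), since $\Sigma=\sum_kEY_0Y_k^T$. Also $rb\le cp^{-2}$ by (4.1).

Lemma 3 gives (4.9) along multiples of $L$. For other $k$, add an independent Gaussian vector with the missing covariance. This vector and the incomplete block contribute at most $cLp$, outside an event of probability $n^{-1}$.

b) Let $\bar Y_k$ be the sums over blocks of length $w=\Delta^2$, and put $r=\lfloor n/w\rfloor$. For integers $x\in[\Delta,w]$,
$$P\Big(\max_{k\le w}|T_k|>c_1xp\Big)\le c(wx^{-q-1}+n^{-4}).\tag{4.10}$$
To see this, cut $[1,w]$ into pieces of length $x$ and apply Berbee's lemma to the odd and to the even pieces. Their sums have norms at most $x$ and total second moment at most $cw\le cx^2$. By the Hilbert space Bernstein inequality (Pinelis, 1994), the largest partial sum of such independent centered vectors exceeds $t$ with probability at most $2\exp(-t^2/(cx^2+xt))$. This gives (4.10).

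Put $M=c_1\Delta p$ and $\hat Y_k=\bar Y_k1\{|\bar Y_k|>M\}$. Using (4.10) for $x=2^i\Delta$ and summing, we get
$$rE|\hat Y_0|^2\le cM^2(n\Delta^{-q-1}+n^{-1})\le cM^2p^{-2}.$$
Hence $r|E\hat Y_0|\le cM$, and $\hat Y_1=\dots=\hat Y_r=0$ outside an event of probability $cp^{-2}$.

Take $Y_k=(\bar Y_k-\hat Y_k+E\hat Y_k)/(2M)$ and $\Sigma=w\Sigma_0/(4M^2)$. Since $|\bar Y_0||\hat Y_k|\le|\hat Y_0|^2+|\hat Y_k|^2$, truncation changes the covariances of the $\bar Y_k$ by at most $cM^2/r$ in operator norm. Moreover, $\operatorname{Cov}\bar Y_0-w\Sigma_0$ and $E\bar Y_0\bar Y_1^T$ have norms at most
$$c\sum_{k\ge1}\min(k,w)\beta(k)\le c(p+\Delta^{4-2q})\le cM^2/r,$$
because $\Delta^4\ge n$ and $\Delta^{2q}\ge n$. So (4.5) holds, and $rb\le cp^{-2}$. Lemma 3 gives (4.9) along multiples of $w$. Other $k$ are handled as in a), using (4.10) with $x=\Delta$ for the incomplete blocks. ∎

We turn to the second stage. Let $\mathcal H_j\subset L_0^2$ be the span of the functions $\cos(\pi ku)$, $1\le k<2^j$, and let $P_j$ project on $\mathcal H_j$. In particular $P_0=0$. The cosine coefficients of $g_t$ are $\sqrt2\sin(\pi kt)/(\pi k)$, so
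$$|g_t-P_jg_t|\le c2^{-j/2},\qquad|(P_jg_t)'|\le c2^{j/2},\qquad|P_j(g_s-g_t)|\le c2^{j/2}|s-t|.\tag{4.11}$$
Let $J$ be the largest integer with $2^J\le n/p^2$, so that $2^{-J/2}\le2\epsilon p$. The next lemma says that a small time change acts on the higher frequencies almost as an orthogonal map.

**LEMMA 5.** *Let $1\le j\le J$, and let $\tau$ be an increasing $C^1$ bijection of $[0,1]$ with*
$$\|\tau-\mathrm{id}\|\le c\epsilon\sqrt p\,2^{-j/2},\qquad\|\tau'-1\|\le c\epsilon\sqrt p\,2^{j/2}.\tag{4.12}$$
*Put $\Pi=P_J-P_j$. There is an orthogonal map $O$ of $\mathcal H_J$, equal to the identity on $\mathcal H_j$ and measurable in $\tau$, such that*
$$|O\Pi g_t-\Pi g_{\tau(t)}|\le c\epsilon p\quad\text{for all }t.$$

PROOF. Note that $\|\tau'-1\|\le cp^{-1/2}\le1/2$. The map $V\phi=(\phi\circ\tau^{-1})\sqrt{(\tau^{-1})'}$ is an isometry of $L^2[0,1]$. For smooth $\phi$, Young's inequality gives $|\phi\circ\tau^{-1}-\phi|\le2\|\tau-\mathrm{id}\|\,|\phi'|$. Also $g_t\circ\tau^{-1}=g_{\tau(t)}+\tau(t)-t$.

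Write $\approx$ for equality up to $c\epsilon p$ in $L^2$. By (4.11) and (4.12),
$$V\Pi g_t\approx V(g_t-P_jg_t)\approx(g_t-P_jg_t)\circ\tau^{-1}\approx g_{\tau(t)}-P_jg_t\approx g_{\tau(t)}-P_jg_{\tau(t)}\approx\Pi g_{\tau(t)}.$$

On the range of $\Pi$, choose measurably a polar decomposition $\Pi V=OT$, with $O$ orthogonal and $0\le T\le I$. For $\phi$ in this range,
$$\langle O\phi,V\phi\rangle=\langle\phi,T\phi\rangle\ge|T\phi|^2=|\Pi V\phi|^2.$$
Therefore $|O\phi-V\phi|^2\le2|(I-\Pi)V\phi|^2$. For $\phi=\Pi g_t$, the right side is at most $c\epsilon^2p^2$ by the chain above. Extend $O$ by the identity on $\mathcal H_j$. ∎

An orthogonal map preserves white noise, but not a Gaussian law with covariance $I+K$. The following correction restores the law exactly. It is a variant of the Cayley transform, or implicit midpoint rule, which conserves quadratic forms.

**LEMMA 6.** *Let $\xi\sim\mathcal N(0,\Sigma)$ in a Euclidean space, with $\Sigma$ invertible, and put $R=\Sigma^{-1}-I$. Let $P$ be an orthogonal projection. Let $O$ be an orthogonal map that depends measurably on $P\xi$ and is the identity on the range of $P$. Then the equation*
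$$\xi'+w=O^T(\xi+w),\qquad w=\tfrac12R(\xi+\xi'),\tag{4.13}$$
*has a unique solution $\xi'$. It satisfies $P\xi'=P\xi$ and $\xi'\sim\mathcal N(0,\Sigma)$.*

PROOF. First fix $O$. Any solution satisfies
$$0=|\xi'+w|^2-|\xi+w|^2=\langle\xi',\Sigma^{-1}\xi'\rangle-\langle\xi,\Sigma^{-1}\xi\rangle.$$
In particular $\xi=0$ forces $\xi'=0$, so the linear system has a unique solution for every $\xi$. The linear map $\xi\mapsto\xi'$ preserves a positive definite form, and hence has determinant $\pm1$. Applying $P$ to (4.13) gives $P\xi'=P\xi$. The map therefore acts on each fiber $\{P\xi=x\}$ as an affine bijection preserving Lebesgue measure and the Gaussian density. By Fubini's theorem, the Gaussian law is still preserved when $O$ varies from fiber to fiber. ∎

**LEMMA 7.** *Assume $M_q$ with $2<q\le\infty$, $C_1$ and $C_2$, and let $G$ be a $\Gamma$-bridge. There are a $\Gamma$-bridge $B$ and a random smooth function $\varphi$ with the following property. With probability at least $1-cn^{-2}$, $\varphi$ is a bijection of $[0,1]$ with $\varphi'\ge1/2$, and*
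$$\|\varphi-\mathrm{id}-\epsilon G\|+\|\varphi^{-1}-\mathrm{id}+\epsilon B\|\le c\epsilon^2Lp^3.$$

PROOF. By (4.4), $g_t\mapsto G(t)$ extends to a linear Gaussian process on $L_0^2$. Its restriction to $\mathcal H_J$ is represented by a vector $\xi\in\mathcal H_J$ with covariance $\Sigma=I+P_JKP_J$. The operator $R=\Sigma^{-1}-I=-\Sigma^{-1}P_JKP_J$ satisfies $\|R\|_{HS}\le c$. We shall discard $O(p)$ events, each of probability at most $n^{-3}$.

By (G) and (4.11), we may assume that
$$\sup_t|G(t)-\langle\xi,g_t\rangle|\le c\epsilon p^{3/2}\tag{4.14}$$
and that, for $1\le j\le J$,
$$\|P_j\xi\|\le c\sqrt p\,2^{j/2},\qquad\sup_t|\langle(P_j-P_{j-1})\xi,g_t\rangle|\le c\sqrt p\,2^{-j/2}.\tag{4.15}$$

*Factoring the inverse.* Put
$$\varphi_j(t)=t+\epsilon\langle P_j\xi,g_t\rangle=t+\epsilon\int_0^tP_j\xi,\qquad\varphi=\varphi_J.$$
These functions fix $0$ and $1$, and (4.15) gives $\|\varphi_j'-1\|\le cp^{-1/2}$. If (4.15) holds for all indices up to $j$, let $\tau_j=\varphi_j^{-1}\circ\varphi_{j-1}$. Otherwise let $\tau_j=\mathrm{id}$. Then $\tau_j$ is a function of $P_j\xi$ and satisfies (4.12). When (4.15) holds for all $j$,
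$$\varphi^{-1}=\tau_J\circ\tau_{J-1}\circ\dots\circ\tau_1.\tag{4.16}$$

Start from $\xi_J=\xi$. For $j=J,\dots,1$, obtain $\xi_{j-1}$ from $\xi_j$ by Lemma 6, with $P=P_j$ and with the map $O$ that Lemma 5 attaches to $\tau_j$. This is legitimate because the earlier steps leave the lower frequencies unchanged, so that $P_j\xi_j=P_j\xi$. Every $\xi_j$ has law $\mathcal N(0,\Sigma)$.

*The error of one step.* Since $E|R\xi_j|^2\le c$, Gaussian concentration lets us assume that $|R\xi_j|\le c\sqrt p$ for all $j$. By (4.4) and (4.11), the standard deviation of $\langle R\xi_j,g_s-g_t\rangle$ is at most
$$c|KP_J(g_s-g_t)|\le cL(|s-t|+\epsilon p).$$
By (G), we may also assume that, for all $j$,
$$|\langle R\xi_j,g_s-g_t\rangle|\le c\epsilon Lp^{3/2}\quad\text{whenever }|s-t|\le\epsilon p.\tag{4.17}$$

Fix $j$, and put
$$d_t=g_{\tau_j(t)}-g_t,\qquad r_t=O\Pi g_t-\Pi g_{\tau_j(t)},\qquad w=\tfrac12R(\xi_j+\xi_{j-1}).$$
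Then $OP_Jg_t=P_Jg_{\tau_j(t)}-P_jd_t+r_t$, and $r_t$ lies in the range of $\Pi$. Using (4.13) and $\xi_j=\Sigma^{-1}\xi_j-R\xi_j$, we get
$$\begin{aligned}\langle\xi_{j-1},g_t\rangle-\langle\xi_j,g_{\tau_j(t)}\rangle={}&\langle w,d_t\rangle-\langle P_j\xi,d_t\rangle-\langle w,P_jd_t\rangle\\&+\langle w-R\xi_j,r_t\rangle+\langle\Pi\Sigma^{-1}\xi_j,r_t\rangle.\end{aligned}$$
We bound the five terms in absolute value, uniformly in $t$.

The first is at most $c\epsilon Lp^{3/2}$ by (4.17). The second is at most $\|P_j\xi\|\,\|\tau_j-\mathrm{id}\|\le c\epsilon p$. The third and fourth are at most $c\epsilon p^{3/2}$ by Cauchy–Schwarz, because $|P_jd_t|$ and $|r_t|$ are at most $c\epsilon p$.

For the fifth, the cross covariance of $\Pi\Sigma^{-1}\xi_j$ and $P_j\xi_j$ is $\Pi P_j=0$, so these vectors are independent. The curve $t\mapsto r_t$ is determined by $P_j\xi_j$ and satisfies $|r_s-r_t|\le c|s-t|^{1/2}$. Applying (G) conditionally bounds the fifth term by $c\epsilon p^{3/2}$.

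*Summation.* Composition with a bijection preserves the supremum norm, so the $J\le cp$ errors add. By (4.16),
$$\sup_t\big|\langle\xi_0,g_t\rangle-\langle\xi,g_{\varphi^{-1}(t)}\rangle\big|\le c\epsilon Lp^{5/2}.$$
The definition of $\varphi$ gives $\varphi^{-1}(t)=t-\epsilon\langle\xi,g_{\varphi^{-1}(t)}\rangle$. Finally, choose $B$ so that $(B,\xi_0)$ has the law of $(G,\xi)$, and use (4.14) for both pairs. ∎

We can now prove the results of Section 2. Under $F_1$–$F_3$ the support is bounded, and so are $f$ and $(F^{-1})''$. Taylor's formula gives
$$\sup_t|f(F^{-1}(t))V_n(t)-u_n(t)|\le c\epsilon\|u_n\|^2.$$
Since $E_n(Q_n(t)-)\le t\le E_n(Q_n(t))$, every continuous $\psi$ satisfies
$$\|\psi\circ Q_n-\mathrm{id}\|\le\|E_n-\psi\|.\tag{4.18}$$
With $\psi=\mathrm{id}+\epsilon G_n$, this reads
$$\|u_n+G_n\circ Q_n\|\le\|\alpha_n-G_n\|.\tag{4.19}$$
By Lemma 4 and (4.2), $\|u_n\|=O(\sqrt p)$ a.s. Thus $D_n=\|u_n+B_n\|+O(\epsilon p)$ a.s. A second use of (4.2) gives
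$$\|u_n+G_n\|=O\big(\epsilon\Delta p^6+\epsilon^\mu p^{3/4}\big)\quad a.s.\tag{4.20}$$

PROOF OF THEOREM 1. Take $B_n=G_n$ from Lemma 4 b), and $\mu=(q-1)/(2q)$ in (4.20). The exponent $(q-1)/(4q)$ is smaller than both $1/4$ and $1/2-1/(q+1)$, so the second term dominates. ∎

PROOF OF THEOREM 2. If $q\le3$, take $B_n=G_n$ from Lemma 4 b), where now $\Delta=L$. With $\mu=\min(1/2,1-1/q)$ we have $\epsilon^\mu\le\epsilon L$, so (4.20) gives (2.1).

If $q>3$, take $G_n$ from Lemma 4 a). Let $\varphi^{(n)}$ and $B_n$ be given by Lemma 7 applied to $G_n$. By the Borel–Cantelli lemma, the conclusions of Lemma 7 hold a.s. for all large $n$. Hence $\|E_n-\varphi^{(n)}\|=O(\epsilon^2Lp^6)$. As $\varphi^{(n)}$ has derivative at least $1/2$, (4.18) gives
$$\|Q_n-(\varphi^{(n)})^{-1}\|=O(\epsilon^2Lp^6).$$
Lemma 7 now yields $\|u_n+B_n\|=O(\epsilon Lp^6)$, which is (2.1). ∎

In the case $q>3$ we also obtain (2.2). By (4.19),
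$$\|u_n+\alpha_n\|\le2\|\alpha_n-G_n\|+\|G_n\circ Q_n-G_n\|.$$
Corollary 2.2 of Dedecker, Merlevède and Rio (2013) gives $\|u_n\|=\|\alpha_n\|=O((\log\log n)^{1/2})$ a.s. for $q>1$. It remains to apply Lemma 4 a) and (4.2) with $\mu=1/2$.

PROOF OF THEOREM 3. Parts i) and ii) use a covering construction of dead leaves type. Let $\Xi_s,\Theta_s,W_s$, $s\in\mathbf Z$, be independent, with $P(\Xi_s>x)=x^{-q-1}$ for $x\ge1$, and with $\Theta_s$ and $W_s$ uniform on $[0,1]$. Say that $s$ *covers* $i$ if $s\le i<s+\lfloor\Xi_s\rfloor$, and let $s(i)$ be the smallest index covering $i$.

The event $\{s(i)=i\}$ depends only on $(\Xi_s)_{s<i}$ and has probability $\pi_0=\prod_{k\ge2}(1-k^{-q-1})>0$. On this event, $s(k)=i$ for every $k$ covered by $i$. Hence, for Borel sets $A$,
$$\pi_0E\big[\lfloor\Xi_0\rfloor;\,\Xi_0\in A\big]\le P(\Xi_{s(0)}\in A)\le E\big[\lfloor\Xi_0\rfloor;\,\Xi_0\in A\big].\tag{4.21}$$
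So $H(x)=P(\Xi_{s(0)}>x)$ is continuous and of exact order $x^{-q}$, and $H(\Xi_{s(0)})$ is uniform.

In both parts, $U_i$ will be a function of $\Xi_{s(i)}$, $\Theta_{s(i)}$ and independent marks with index $i$. Unless some $s\le0$ covers $k$, the sequence $(U_i)_{i\ge k}$ agrees with a function of the variables with positive index. The exceptional event has probability $O(k^{-q})$, so $M_q$ holds.

*Part i).* Let the $\kappa_i$ be further independent marks, equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Put $\rho_s=H(\Xi_s)/4$ if $\Theta_s\le\frac12$, and $\rho_s=\frac12-H(\Xi_s)/4$ otherwise. Define
$$U_i=W_i\ \text{ if }\kappa_i=0,\qquad U_i=\tfrac12+\kappa_i\rho_{s(i)}\ \text{ otherwise}.$$
The marginals are uniform. Conditioning on everything except the $W_i$ proves $C_2$. If $\phi$ is odd about $\frac12$, averaging over $(\kappa_i,W_i)$ shows that $\phi(U_i)$ is uncorrelated with every function of $U_k$, $k\ne i$.

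Write $\nabla x(t)=x(t+\epsilon)-2x(t)+x(t-\epsilon)$ and $\lambda=(q-1)/(4q)$. By the last observation, $\nabla B_n(\frac12)$ and $\nabla\alpha_n(\frac12)$ have variance $2\epsilon$, and so are $o_P(n^{-\lambda})$. It therefore suffices to show that
$$\liminf_nP\big(|\nabla u_n(\tfrac12)|\ge cn^{-\lambda}\big)>0.\tag{4.22}$$

Take $G_n$ from Lemma 4 b) and put $\zeta=G_n(\frac12)\sim\mathcal N(0,\frac14)$. By (4.20) and (4.2), $Q_n(t)=t-\epsilon\zeta+O(\epsilon n^{-\lambda}p)$ for $|t-\frac12|\le\epsilon$. Then (4.19) and (4.2) give
$$\nabla u_n(\tfrac12)=-\nabla G_n(\tfrac12-\epsilon\zeta)+o(n^{-\lambda})\quad a.s.$$
For $y\in[\epsilon,2\epsilon]$, the variable $\nabla G_n(\frac12+y)$ corresponds to the function
$$\phi_y=1_{(1/2+y,\,1/2+y+\epsilon]}-1_{(1/2+y-\epsilon,\,1/2+y]}.$$
Since $g_{1/2}$ is odd about $\frac12$, its covariance with $\zeta$ is $\langle\phi_y,g_{1/2}\rangle=0$. These variables are thus independent of $\zeta$.

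To bound their variance from below, let $A=\{x:y<H(x)/4\le y+\epsilon\}$. The points of $A$ have exact order $\epsilon^{-1/q}$, and $P(\Xi_{s(0)}\in A)=4\epsilon$. Given everything except the $\Theta_s$, the sum $\sum_{i\le m}\phi_y(U_i)$ splits into independent contributions indexed by $s$. If $\Xi_s\in A$, the contribution is $0$ or $\#\{1\le i\le m:s(i)=s,\ \kappa_i=1\}$, with equal probabilities. Keep only those $s$ with $s(s)=s$, divide by $m$ and let $m\to\infty$. With (4.21), this gives
$$\operatorname{Var}\nabla G_n(\tfrac12+y)\ge\frac{\pi_0}{64}E\big[\lfloor\Xi_0\rfloor^2;\,\Xi_0\in A\big]\ge c\epsilon^{1-1/q}=cn^{-2\lambda}.$$
Conditioning on $\zeta\in[-2,-1]$ proves (4.22).

*Part ii).* Define
$$U_i=\Theta_{s(i)}+\Xi_{s(i)}^{1/2-q}W_i\pmod1.$$
Condition on all the $\Xi_s$. Each $U_i$ is then uniform. If $s(0)\ne s(k)$, then $U_0$ and $U_k$ are independent. Otherwise they are i.i.d. given $\Theta_{s(0)}$, and their joint density is at most $\Xi_{s(0)}^{q-1/2}$. This variable has finite mean, so $C_1$ holds. All autocovariances of $\phi(U_i)$ are nonnegative, so $C_2$ holds.

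Put $l_i=\lceil(i\log i)^{1/(q+1)}\rceil$. By the ergodic theorem and summation by parts, $\sum_i1\{s(i)=i\}\,l_i^{-q-1}=\infty$ a.s. Lévy's conditional Borel–Cantelli lemma then gives infinitely many $i$ with $s(i)=i$ and $\Xi_i\ge l_i$.

For such an $i$, write $l=l_i$ and $h=l^{1/2-q}$. At least half of $U_i,\dots,U_{i+l-1}$ lie in one interval of length at most $h$. The centered count of that interval rises by at least $l/3$ between the sample sizes $i-1$ and $i+l-1$. For $n$ equal to one of these two sizes, the increment of $\alpha_n$ over the interval has absolute value $\delta\ge\epsilon l/6$.

Exchanging the roles of $E_n$ and $Q_n$ in (4.18) gives $\|\alpha_n-B_n\circ E_n\|\le D_n$. By (4.2), with $\mu=\min(1/2,1-1/q)$,
$$\delta\le2D_n+c\sqrt p\,(h+\epsilon\delta)^\mu.$$
The ratio $(h+\epsilon\delta)^\mu/\delta$ decreases in $\delta$. Since $l/n\le h$, it is at most $ch^\mu/(\epsilon l)$. This tends to zero as a power of $n$, because $(q-\frac12)\mu>(q-1)/2$. Thus, infinitely often,
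$$D_n\ge\delta/3\ge c\epsilon(n\log n)^{1/(q+1)}.$$

*Part iii).* Let the $\omega_i$ be independent fair $0$–$1$ variables. Given them, let the $U_i$ be independent and uniform on $(0,\frac14)$, $(\frac14,\frac34)$ or $(\frac34,1)$, according as $\omega_i-\omega_{i-1}$ is $-1$, $0$ or $1$. This sequence is $1$-dependent, has uniform marginals and satisfies $C_1$.

Since $g_{1/4}(U_i)+g_{3/4}(U_i)=\omega_{i-1}-\omega_i$, every $\Gamma$-bridge has $B(\frac14)+B(\frac34)=0$. Hence
$$2D_n\ge|u_n(\tfrac14)+u_n(\tfrac34)|.$$
Let $N_-$ and $N_+$ count the observations in the lowest and highest classes, so that $|N_--N_+|\le1$. The count $N_-$ is asymptotically normal with mean $n/4$ and variance $n/16$. The event $n/4+2\sqrt n\le N_-\le n/2$ therefore has probability bounded away from zero.

On this event, $Q_n(\frac14)$ lies in the lowest class and $Q_n(\frac34)$ in the highest, so they are independent given the $\omega_i$. Moreover, $4Q_n(\frac14)$ has the conditional law $\mathrm{Beta}(k,N_--k+1)$ with $k=\lceil n/4\rceil$. This law is log-concave with variance at least $cn^{-3/2}$, so its density is at most $cn^{3/4}$. The conditional density of $u_n(\frac14)+u_n(\frac34)$ is thus at most $cn^{1/4}$, which proves iii). ∎

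## References

Babu, G.J. and Singh, K. (1978). On deviations between empirical and quantile processes for mixing random variables. J. Multivariate Anal., 8, 532–549.

Bahadur, R.R. (1966). A note on quantiles in large samples. Ann. Math. Statist., 37, 577–580.

Berbee, H.C.P. (1979). Random Walks with Stationary Increments and Renewal Theory. Mathematisch Centrum, Amsterdam.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. Probab. Theory Related Fields, 178, 827–860.

Cho, S. and Miller, R.B. (1987). Model-free one-step-ahead prediction intervals: asymptotic theory and small sample simulations. Ann. Statist., 15, 1064–1078.

Csörgő, M. and Révész, P. (1978). Strong approximations of the quantile process. Ann. Statist., 6, 882–894.

Dedecker, J., Merlevède, F. and Rio, E. (2013). Strong approximation results for the empirical process of stationary sequences. Ann. Probab., 41, 3658–3696.

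Dedecker, J., Merlevède, F. and Rio, E. (2014). Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$. Electron. J. Probab., 19, no. 9, 1–56.

Fang, X. and Koike, Y. (2023). From $p$-Wasserstein bounds to moderate deviations. Electron. J. Probab., 28.

Fotopoulos, S.B. and Ahn, S.K. (1994). Strong approximation of the quantile processes and its applications under strong mixing properties. J. Multivariate Anal., 51, 17–45.

Fotopoulos, S.B., Cho, S. and Ahn, S.K. (1992). Deviations between sample quantiles and empirical processes under absolute regular properties. Institute of Statistics Mimeo Series #2084, University of North Carolina.

Kiefer, J. (1970). Deviations between the sample quantile process and the sample df. In Nonparametric Techniques in Statistical Inference (M.L. Puri, ed.), Cambridge University Press.

Kulik, R. (2007). Bahadur–Kiefer theory for sample quantiles of weakly dependent linear processes. Bernoulli, 13, 1071–1090.

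Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 173, 361–400.

Pham, T.D. and Tran, L.T. (1985). Some mixing properties of time series models. Stochastic Process. Appl., 19, 297–303.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 22, 1679–1706.

Wendler, M. (2011). Bahadur representation for $U$-quantiles of dependent data. J. Multivariate Anal., 102, 1064–1079.

Wu, W.B. (2005). On the Bahadur representation of sample quantiles for dependent sequences. Ann. Statist., 33, 1934–1963.

Yu, H. (1996). A note on strong approximation for quantile processes of strong mixing sequences. Statist. Probab. Lett., 30, 1–7.
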